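\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Properly Learning the Equilibria of a Continuous-Action Graphical Game Can Take Doubly Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barik and Honorio learn a continuous-action graphical game with quadratic payoffs from a number of noisy equilibria that is logarithmic in the number $n$ of players. They ask whether its equilibrium set can be recovered as well. We consider a weak form of this goal: output a game without false edges that has an exact equilibrium within a small constant distance of every true equilibrium. We take scalar actions and small Gaussian noise of known variance, and assume bounded in-degree, mutual incoherence and regularity with constant parameters. When nature may choose which equilibria to show, the task requires $2^{2^{\Omega(n)}}$ samples in the worst case, even if the graph is given, and $2^{2^{O(n\log n)}}$ samples suffice. Polynomially many samples suffice if the output may use any graph. They also suffice on the true graph if the observed equilibria explore the whole equilibrium set, but then no polynomial-time learner succeeds unless $\mathrm{NP}=\mathrm{RP}$.
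\end{abstract}

\section{INTRODUCTION}

A game fitted to data answers two questions. Its graph says who responds to whom, and its Nash equilibria say which outcomes are stable. One would like a single fitted game to answer both. We show that this can cost doubly exponentially many samples, in a model where either answer alone costs at most polynomially many.

\paragraph{Graphical Games.}
In a graphical game \cite{KLS}, the payoff of a player depends only on her own action and on those of her in-neighbors. We study the games of Barik and Honorio \cite{BH}, where actions lie in a bounded set and each player wants to match a linear combination of her in-neighbors' actions. Such a game may have a continuum of equilibria.

\paragraph{Learning Graphical Games.}
The stated aim of \cite{BH} is to recover the graph and the equilibrium set from noisy equilibria, in polynomial time and with $O(\log n)$ samples. The inclusion proved there is that the equilibria of the estimated game are $\epsilon$-equilibria of the true game. Taken alone, this inclusion is also satisfied by the game with all weights zero, whose only equilibrium is the origin. The first open question of \cite{BH} is whether the equilibrium set itself can be recovered.

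We ask for much less than exact recovery. An estimate \emph{covers} the true game if every true equilibrium is close to an equilibrium of the estimate. It is \emph{proper} if it has no false edges, which is the property that the primal-dual witness argument of \cite{BH} is designed to certify. The question is how many samples a proper covering estimate requires.

\paragraph{Related Work.}
Lower bounds for learning graphical games with discrete actions appear in \cite{Hon,GH17,GH18}. They come from Fano's inequality and are at most polynomial in $n$. For continuous actions, \cite{BH2} gives logarithmic upper bounds for nonparametric utilities when noisy payoffs are also observed. Barbara et al.\ \cite{BPBC} find minimax rates for the set of bimatrix payoffs that are consistent with observed play. They show that a discontinuity makes this set unlearnable at exact equilibria without further assumptions. In our problem the sample complexity is finite, and we determine its order of growth. Gaps between proper and improper learning are known elsewhere, both computational \cite{PV} and statistical \cite{DS}.

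Our construction uses two classical ideas. Von Staudt's encoding of arithmetic by collinear points underlies Mn\"ev's universality theorem \cite{Mnev}. Goodman, Pollack and Sturmfels \cite{GPS} combined this encoding with repeated squaring to obtain doubly exponential precision bounds. Etessami and Yannakakis \cite{EY} showed that an almost-equilibrium of a known finite game can be far from every equilibrium, even at doubly exponential accuracy. Minimizing the rank of a matrix with a prescribed zero pattern is NP-hard \cite{Pee}. We know of no earlier superpolynomial sample lower bound, or hardness result, under the assumptions of \cite{BH}.

\paragraph{Our Contribution.}
All results concern scalar actions and small Gaussian noise of known variance, under the assumptions of \cite{BH} and a regularity assumption, with constant parameters.
\begin{enumerate}
\item \textbf{Lower bound.} A proper covering estimate requires $2^{2^{\Omega(n)}}$ samples at a fixed accuracy. With polynomially many samples, a covering estimate must in the worst case give false in-neighbors to $\Omega(n/\log\log n)$ players (Theorem~\ref{thm:lower}).
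\item \textbf{Upper bounds.} At a fixed accuracy, $2^{2^{O(n\log n)}}$ samples suffice for a proper estimate, and $O(n^2\log n)$ suffice for an improper one (Theorem~\ref{thm:upper}).
\item \textbf{Hardness.} The lower bound uses the freedom that \cite{BH} gives nature to choose the observed equilibria. If nature must explore the whole equilibrium set, polynomially many samples suffice, but a polynomial-time proper learner would imply $\mathrm{NP}=\mathrm{RP}$ (Theorems~\ref{thm:upper} and~\ref{thm:hard}).
\end{enumerate}

The reason is algebraic. A game on a fixed graph has a large equilibrium set only if its weights satisfy certain polynomial equations exactly. We build two games on one graph whose weights differ by a doubly exponentially small amount. Each has a direction of equilibria that the other lacks. A game on this graph with both directions would contain a nonzero number whose repeated square is zero. The main difficulty is to build these games with all weights bounded away from zero, with incoherent neighborhoods, and with no equilibrium at which a budget prevents a player from reaching her target.

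\section{PRELIMINARIES}

There are $n$ players. Each chooses an action in $[-1,1]$, and $B=[-1,1]^n$. This is the model of \cite{BH} with action dimension $k=1$ and budget $1$.

\paragraph{Parametric Payoffs.}
A game is a real $n\times n$ matrix $W$ with zero diagonal. Player $i$ has in-neighbors $S_i=\{j:W_{ij}\ne0\}$ and payoff $-|x_i-(Wx)_i|$. We write $S_i^c$ for the players outside $S_i\cup\{i\}$. Let $\clip$ be the projection of $\R$ onto $[-1,1]$. The best response of $i$ is $\clip((Wx)_i)$, and her regret is $|x_i-\clip((Wx)_i)|$. The sets $\NE(W)$ and $\NE_\epsilon(W)$ consist of the $x\in B$ at which all regrets are zero, respectively at most $\epsilon$. Put $V(W)=\ker(I-W)$. Then $V(W)\cap B\subseteq\NE(W)$, and every equilibrium with $\|x\|_\infty<1$ lies in $V(W)$.

\paragraph{Sampling.}
An \emph{instance} is a game $W$ together with equilibria $x^{*1},\dots,x^{*T}$ chosen by nature. The learner knows $\sigma$ and sees $x^t=x^{*t}+e^t$, where the $e^t\sim N(0,\sigma^2I)$ are independent. Let
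\[
\Sigma=\frac1T\sum_{t=1}^T x^{*t}(x^{*t})^\top,\qquad H=\Sigma+\sigma^2I .
\]

\paragraph{Learning Goals.}
The learner outputs a game $\hat W$, with in-neighborhoods $\hat S_i$.
\begin{itemize}
\item $\hat W$ is \emph{proper} if $\hat S_i\subseteq S_i$ for all $i$.
\item $\hat W$ is \emph{$\epsilon$-sound} if $\NE(\hat W)\subseteq\NE_\epsilon(W)$.
\item $\hat W$ \emph{$\epsilon$-covers} $W$ if every $x\in\NE(W)$ has some $y\in\NE(\hat W)$ with $\|x-y\|_\infty\le\epsilon$.
\end{itemize}

\paragraph{Norms and Notations.}
We write $\|A\|_{\infty,\infty}$ for the largest $\ell_1$ norm of a row and $\|A\|_{\max}$ for the largest absolute entry. The spectral and Frobenius norms are $\|A\|_{2,2}$ and $\|A\|_F$. The orthogonal projector onto a subspace $U$ is $P_U$. The average of $x$ over a set $\cP$ of players is $\bar x_{\cP}$.

\section{MAIN RESULT}

Fix an integer $d$ and numbers $\alpha,\gamma\in(0,1]$. An instance is \emph{admissible} if it satisfies the following assumptions for every player $i$.

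\begin{assumption}[Budget]\label{as:budget}
The action of $i$ lies in $[-1,1]$.
\end{assumption}
\begin{assumption}[Zero utility]\label{as:zero}
The payoff of $i$ is zero at every equilibrium. Thus $\NE(W)=V(W)\cap B$.
\end{assumption}
\begin{assumption}[Mutual incoherence]\label{as:inc}
$\|H_{S_i^cS_i}H_{S_iS_i}^{-1}\|_{\infty,\infty}\le1-\alpha$.
\end{assumption}
\begin{assumption}[Regularity]\label{as:reg}
$|S_i|\le d$, $\ \gamma\le|W_{ij}|\le1/\gamma$ for $j\in S_i$, and $\Sigma_{S_iS_i}\succeq\gamma I$.
\end{assumption}

The first three assumptions are those of \cite{BH}. The fourth holds constant the degree, weight and eigenvalue parameters that enter their bounds. For small $\sigma$, these assumptions let $O(\log n)$ samples determine the graph and estimate every weight to any fixed accuracy (Lemma~\ref{lem:weights}). So the next theorem is not caused by weak edges or badly conditioned neighborhoods.

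\begin{theorem}\label{thm:lower}
Let $\alpha=1/4$. There are absolute constants $d,\gamma,\sigma_0,\epsilon_0,c,C>0$ with the following property. Let $0<\sigma\le\sigma_0$, let $s\ge0$ be an integer, let $n\ge C(s+1)$, and suppose that
\[
C\log n\ \le\ T\ \le\ \frac{\sigma^2}{n}\,2^{2^{cn/(s+1)}} .
\]
Then there are two admissible instances on the same graph such that every learner, on one of them, achieves the following with probability at most $0.6$: its output $\epsilon_0$-covers the true game, and $\hat S_i\subseteq S_i$ for all but at most $s$ players.
\end{theorem}

Proper learning is the case $s=0$. The learner may know both instances, and its output need not be sound or satisfy any of the assumptions.

\begin{proof}
We construct the games from blocks of constant size. The four lemmas stated along the way are proved in Appendix~\ref{app:A}.

\paragraph{Teams.}
A \emph{team} is a set $\cP$ of players with a \emph{target} $f$, which is a linear form in the actions of players outside $\cP$. Each $i\in\cP$ has
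\[
(Wx)_i=|\cP|f(x)-\sum_{j\in\cP\setminus\{i\}}x_j,
\qquad\text{so that}\qquad
x_i-(Wx)_i=|\cP|\,(\bar x_{\cP}-f(x)).
\]
The \emph{equation} of the team is $\bar x_{\cP}=f(x)$. At an equilibrium,
\begin{equation}\label{eq:team}
\bar x_{\cP}<f(x)\ \Rightarrow\ \text{all of $\cP$ play $1$},\qquad
\bar x_{\cP}>f(x)\ \Rightarrow\ \text{all of $\cP$ play $-1$}.
\end{equation}

\paragraph{Loops.}
A \emph{loop} with $R$ teams has a player $(r,J)$ for each $r\in\{1,\dots,R\}$ and each three-element set $J\subseteq\{1,\dots,R\}\setminus\{r\}$. Team $\cP_r$ consists of the $N=\binom{R-1}{3}$ players with first coordinate $r$. Let $\cI_r$ be the set of $3N$ players $(r',J)$ with $r\in J$. The target of $\cP_r$ is
\[
f_r=(1-\kappa)\,\bar x_{\cI_r}+h_r .
\]
Here $\kappa\ge0$ is the \emph{leak}, and the \emph{input} $h_r$ is a linear form in players outside the loop. Summing the equations of the loop gives
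\begin{equation}\label{eq:sum}
\frac{\kappa}{N}\,\one^\top x=\sum_r h_r .
\end{equation}

Let $G$ be the matrix with columns $g_{(r,J)}=e_r-\frac13\sum_{r'\in J}e_{r'}$. Without leak, the equations read $Gx=Nh$. We have $G\one=0$ and $\one^\top G=0$. By symmetry and a trace computation,
\begin{equation}\label{eq:GG}
GG^\top=\frac{4RN}{3(R-1)}\,P_{\one^\perp}.
\end{equation}
Hence $Gx=Nh$ is solvable if and only if $\sum_rh_r=0$.

Put $K=\ker G$ and $K_0=K\cap\one^\perp$. For $\kappa>0$, let $K_\kappa$ be the solution space with leak $\kappa$ and no inputs. By \eqref{eq:sum}, $K_\kappa$ is defined by $\one^\top x=0$ and the equations of the first $R-1$ teams. At $\kappa=0$ these $R$ equations are independent and define $K_0$. So $P_{K_\kappa}=P_{K_0}+O(\kappa)$ for fixed $R$. An arbitrarily small leak thus removes one direction of equilibria.

Fix a set $F$ of \emph{free} players such that the restriction $K\to\R^F$ is bijective. The image of $K_0$ is a hyperplane. So there is a \emph{marked} player in $F$ whose removal leaves a set $F'$ with $K_0\to\R^{F'}$ bijective. For small $\kappa$, the map $K_\kappa\to\R^{F'}$ is also bijective, with bounded inverse. On $K_\kappa$ the action of the marked player is therefore a linear form $\psi(x_{F'})$ with bounded coefficients.

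\begin{lemma}[Incoherence of a loop]\label{lem:loop}
There is an $R_0$ such that the following holds for $R\ge R_0$ and $\Pi\in\{P_K,P_{K_0}\}$.
\begin{enumerate}
\item[(i)] $\Pi_{jj}>0$ and $|\Pi_{uj}|\le\Pi_{jj}/2$ for all $u\neq j$.
\item[(ii)] Let $i\in\cP_r$ and $S=(\cP_r\cup\cI_r)\setminus\{i\}$. Then $\Pi_{SS}$ is invertible, and $\|\Pi_{uS}\Pi_{SS}^{-1}\|_1\le2/3$ for every $u\notin S\cup\{i\}$.
\end{enumerate}
\end{lemma}

\paragraph{Arithmetic by points.}
An \emph{arithmetic system} has variables $\theta_a$, including a unit $\theta_\star=1$, and equations of the forms $\theta_a\theta_b=\theta_c$ and $\theta_a+\theta_b=\theta_c$. We always include the trivial equations $\theta_a\theta_\star=\theta_a$ and $\theta_\star\theta_a=\theta_a$ for every $a$. Let $\theta$ be a solution with values in $[0,1]$. Its \emph{points} are the following labeled linear forms in $z=(z_1,z_2,z_3)$:
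\begin{gather*}
Y=z_1+z_2+z_3,\qquad X=2Y+z_1,\qquad Z=Y+z_2,\\
p_a=Z+\theta_aX,\qquad q_a=Z+\theta_aY,\qquad w_a=X-\theta_aY,\qquad v_a=Z+X+\theta_aY .
\end{gather*}
The forms $X,Y,Z$ are a basis, and every coefficient of every point lies in $[1,5]$. We list the following \emph{identities}:
\begin{align}
&p_a=Z+\theta_aX,\quad q_a=Z+\theta_aY,\quad w_a=X-\theta_aY &&\text{for each }a,\label{id:1}\\
&v_a=q_a+X,\quad v_a=p_\star+\theta_aY&&\text{for each }a,\label{id:2}\\
&q_c=p_a-\theta_aw_b&&\text{for each equation }\theta_a\theta_b=\theta_c,\label{id:3}\\
&q_c=v_a-w_b&&\text{for each equation }\theta_a+\theta_b=\theta_c.\label{id:4}
\end{align}
Each has the form $\pi_1+\lambda_2\pi_2+\lambda_3\pi_3=0$, for a triple of points with distinct labels and $|\lambda_2|,|\lambda_3|\le1$. The next lemma is von Staudt's construction.

\begin{lemma}[Reading off a solution]\label{lem:staudt}
There is an absolute $\epsilon_1>0$ with the following property. Replace each point $\pi$ by a form $\hat\pi$ whose coefficients are within $\epsilon_1$ of those of $\pi$. Suppose that the triple of every identity remains linearly dependent. Then the system has a real solution $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le1/4$, such that $\hat\theta_a=0$ whenever $\hat q_a,\hat Z,\hat X$ are dependent. If the $\hat\pi$ are rational, $\hat\theta$ can be computed from them in polynomial time.
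\end{lemma}

\paragraph{The game of a solution.}
Let $\eta>0$ be a small rational constant. The game $W(\theta)$ has three layers of \emph{blocks}.
\begin{enumerate}
\item There are three \emph{sources}. Each is a loop with $R_0$ teams, no leak and no inputs. Let $z_j$ be the action of the marked player of source $j$. Let $F'_j$ be the set of its other free players, and let $Q_0$ be the number of players in a source.
\item Each point $\pi$ has a \emph{point team} of three players, with target $\eta\,\pi(z)$. We write $[\pi]$ for the sum of their actions, so the equation of the team is $[\pi]=3\eta\,\pi(z)$. Two of the three players are designated as free.
\item Each identity has a \emph{checker} for the form $\ell=[\pi_1]+\lambda_2[\pi_2]+\lambda_3[\pi_3]$, defined next.
\end{enumerate}
Let $\ell=\sum_{j\in D}\ell_jx_j$, with $|D|\le9+2Q_0$ and $|\ell_j|\le2$. A checker for $\ell$ is a loop with $R_1=2(9+2Q_0)$ teams and no leak. To each $j\in D$ we assign two teams of its own, with inputs
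\[
\eta(\ell_j+3)\,x_j\qquad\text{and}\qquad-3\eta\,x_j .
\]
The remaining teams have no input. The inputs sum to $\eta\ell(x)$, so the equations of the checker are solvable exactly when $\ell(x)=0$. For an identity, $D$ consists of the nine players of the three point teams.

The weights on the inputs stay away from zero even when $\ell_j$ is tiny or zero. In particular, the graph of $W(\theta)$ depends on the system and not on $\theta$. Its size is linear in the size of the system.

\paragraph{The two hard games.}
Take the system $\theta_{a+1}=\theta_a\theta_a$ for $0\le a<m$, with the solution that starts at $\theta_0=1/2$. Put $\kappa=\theta_m=2^{-2^m}$. For $j\in\{1,2\}$, obtain $W^{(j)}$ from $W(\theta)$ by giving source $j$ the leak $\kappa$ and adding one checker, for the form
\begin{align*}
\ell^{(1)}&=[q_m]-[Z]-\tfrac{\kappa}{2}[X]+\tfrac{3\eta\kappa}{2}\,\psi(x_{F'_1})&&\text{if }j=1,\\
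\ell^{(2)}&=[q_m]-(1+\kappa)[Z]+3\eta\kappa\,\psi(x_{F'_2})&&\text{if }j=2.
\end{align*}
In both cases, $D$ consists of $F'_1$, $F'_2$ and the point teams of $q_m,Z,X$. For large $m$ all coefficients are at most $2$ in absolute value, and the two games have the same graph. We call $(q_m,Z,X)$ the triple of this checker.

The equations of the leaky source give $\psi(x_{F'_j})=z_j$. Also $q_m-Z=\kappa Y$, and $Y=(X-z_1)/2=Z-z_2$. Hence all three kinds of game $W(\theta),W^{(1)},W^{(2)}$ have the following property:
\begin{equation}\label{eq:consistent}
\text{the equations of the sources and point teams imply $\ell(x)=0$ for every checker.}
\end{equation}

\paragraph{Choice of equilibria.}
For each block $b$, let $\Pi_b$ project onto the solutions of its equations when all players outside $b$ play zero. There is one exception: in $W^{(j)}$, the source $3-j$ uses $P_{K_0}$ instead of $P_K$. This is the direction that nature withholds.

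Fix a rational $c_0>0$ with $c_0\|\Pi_b\|_{\infty,\infty}\le1/2$ for all possible blocks. Given $\xi\in\R^n$, define $x=\Phi\xi$ layer by layer:
\begin{equation}\label{eq:Phi}
x_b=c_0\Pi_b\xi_b+
\begin{cases}
0&\text{for a source},\\
\eta\,\pi(z)\,\one&\text{for the point team of $\pi$},\\
NG^{+}h&\text{for a checker}.
\end{cases}
\end{equation}
Here $G^+$ is the pseudoinverse. By \eqref{eq:consistent}, the second term is the least-norm solution of the equations of the block. So $\Phi\xi\in V(W)$.

\begin{lemma}[Admissibility]\label{lem:adm}
There are absolute constants $\eta,m_0,d,\gamma,\sigma_0$ such that the following holds for $\sigma\le\sigma_0$. Let $W$ be a game $W(\theta)$, a game $W^{(j)}$ with $m\ge m_0$, or a disjoint union of such games. Let $\xi^1,\dots,\xi^T\in\{\pm1\}^n$ and $\Xi=\frac1T\sum_t\xi^t(\xi^t)^\top$. If $\|\Xi-I\|_{\max}\le\eta$, then the points $x^{*t}=\Phi\xi^t$ form an admissible instance with $\alpha=1/4$. If moreover $W=W(\theta)$ and $\Xi\succeq I/2$, then $\Sigma\succeq\gamma P_{V(W)}$.
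\end{lemma}

The last lemma turns approximate covering into exact linear dependence.

\begin{lemma}[Rigidity]\label{lem:rigid}
There is an absolute $\epsilon_0>0$ with the following property. Let $\hat W$ be proper. Suppose that it $\epsilon_0$-covers a game $W(\theta)$, or that it $\epsilon_0$-covers both $W^{(1)}$ and $W^{(2)}$ with $m\ge m_0$. For each point $\pi$, let $3\eta\hat\pi$ be the linear form given by the weights that $\hat W$ puts on $z_1,z_2,z_3$ in the row of the non-free player of the point team of $\pi$. Then each $\hat\pi$ is coefficientwise within $\epsilon_1$ of $\pi$, and the triple of every checker is linearly dependent after replacing each $\pi$ by $\hat\pi$.
\end{lemma}

\paragraph{No proper game covers both.}
Suppose that a proper $\hat W$ $\epsilon_0$-covers both $W^{(1)}$ and $W^{(2)}$. Lemmas~\ref{lem:rigid} and~\ref{lem:staudt} give a solution $\hat\theta$ of the squaring system with $\hat\theta_0\ge1/4$. The added checker gives $\hat\theta_m=0$. This contradicts $\hat\theta_m=\hat\theta_0^{\,2^m}$.

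\paragraph{The data cannot separate them.}
The game $W^{(j)}$ has $O(m)$ players. Let the $j$th game of the theorem consist of $s+1$ disjoint copies of $W^{(j)}$, with $m$ as large as possible. Pad it to $n$ players with isolated players, who play zero. For suitable $c$ and $C$, we have $m\ge cn/(s+1)$, and $m$ exceeds any prescribed constant.

No output succeeds for both games. Indeed, if at most $s$ players have false in-neighbors, then some copy contains none of them. Every equilibrium of $\hat W$ restricts to an equilibrium of the restriction of $\hat W$ to this copy. That restriction would be a proper game covering both $W^{(1)}$ and $W^{(2)}$.

Since $T\ge C\log n$, Hoeffding's inequality gives sign vectors with $\|\Xi-I\|_{\max}\le\eta$. Use the same vectors in both games. Both instances are admissible by Lemma~\ref{lem:adm}. By \eqref{eq:Phi}, their maps $\Phi$ differ by $O(\kappa)$ in $\|\cdot\|_{\infty,\infty}$. The two Gaussian laws of the data are therefore at total variation distance $O(\kappa\sqrt{nT}/\sigma)$. The bound on $T$ gives $nT/\sigma^2\le1/\kappa$, so this distance is $O(\sqrt\kappa)\le0.2$. The two success probabilities sum to at most $1.2$.
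\end{proof}

\paragraph{Sample and Time Complexity.}
The next theorem shows that the lower bound is tight up to a factor $\log n$ in the top exponent. It also shows that the bound disappears if either the learner gets more freedom or nature gets less. Call an instance \emph{exploring} if $\Sigma\succeq\gamma P_{V(W)}$. Both theorems below are proved in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:upper}
Fix $d,\alpha,\gamma$, and let $\sigma^2\le\alpha\gamma/(2\sqrt d)$, $n\ge2$ and $0<\epsilon\le1/2$. There is a constant $C=C(d,\alpha,\gamma)$ such that, in each case below, some learner outputs an $\epsilon$-sound game that $\epsilon$-covers $W$, with probability at least $0.9$ on every admissible instance.
\begin{enumerate}
\item[(a)] $T\ge(1/\epsilon)^{n^{Cn}}$. The output has exactly the true graph.
\item[(b)] $T\ge Cn^2\epsilon^{-4}\log n$. The output may have any graph. It is computed with $n$ linear programs and one singular value decomposition.
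\item[(c)] $T\ge Cn^3\epsilon^{-2}\log n$, and the instance is exploring. The output has exactly the true graph.
\end{enumerate}
\end{theorem}

We may decrease $\sigma_0$ so that Theorem~\ref{thm:upper} applies to the class in Theorem~\ref{thm:lower}. For fixed $\sigma\le\sigma_0$ and fixed $\epsilon\le\epsilon_0$, the sample complexity $T^*$ of proper covering then satisfies
\[
\Omega(n)\ \le\ \log\log T^*\ \le\ O(n\log n).
\]
In case (c) the obstacle becomes computational.

\begin{theorem}\label{thm:hard}
Take $d,\alpha,\gamma,\sigma_0,\epsilon_0$ as in Theorem~\ref{thm:lower}, and fix a rational $\sigma\in(0,\sigma_0]$. Suppose that there are a polynomial $p$ and a randomized polynomial-time learner with the following guarantee. On every admissible exploring instance with $T\ge p(n)$, given the true graph and access to the bits of the observations, it outputs with probability at least $2/3$ a proper rational game that $\epsilon_0$-covers $W$. Then $\mathrm{NP}=\mathrm{RP}$.
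\end{theorem}

The true games in this reduction have rational weights of polynomial bit length. So a short correct output always exists, and the difficulty lies in finding one.

\paragraph{Concluding Remarks.}
Our lower bounds concern the exact equilibria of the learned game, which are the object studied in \cite{BH}. If one is content with its $\epsilon$-equilibria, then $O(\epsilon^{-2}\log n)$ samples give $\NE(W)\subseteq\NE_\epsilon(\hat W)$ and $\NE(\hat W)\subseteq\NE_\epsilon(W)$, by Lemma~\ref{lem:weights}. Since the lower bounds hold for scalar actions and Gaussian noise, they also exclude better guarantees for the general model of \cite{BH}. The upper bounds are proved only in the scalar Gaussian case. Two questions remain. One is to remove the factor $\log n$ between the bounds on $\log\log T^*$. The other is to find the smallest in-degree at which doubly exponential growth occurs, since our constant $d$ is large.

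\appendix

\section{Proofs of Theorems and Lemmas}\label{app:A}

\subsection{Proof of Lemma \ref{lem:loop}}

Let $\omega=0$ if $\Pi=P_K$ and $\omega=1$ if $\Pi=P_{K_0}$. By \eqref{eq:GG},
\[
\Pi=I-\frac{3(R-1)}{4RN}\,G^\top G-\frac{\omega}{RN}\,\one\one^\top .
\]
This is $I+O(1/N)$ entrywise, which proves (i).

For (ii), let $\bar S=S\cup\{i\}$ and let $U$ be its complement. The set $U$ consists of the players that do not involve the index $r$, so it is the player set of a loop on $R-1$ teams. Write $G_U$ and $G_{\bar S}$ for the corresponding column submatrices. Then $G_U\one=0$. By \eqref{eq:GG}, $G_UG_U^\top$ is $\beta$ times the projector onto $\{y:y_r=0,\ \one^\top y=0\}$, where
\[
\beta=\frac{4|U|}{3(R-2)}=\Big(\frac43+O(1/R)\Big)N .
\]

Take any $x_S$. Row $r$ of $Gx=0$ determines $x_i$ as a combination of $x_S$ whose coefficients have $\ell_1$ norm less than $2N$. The remaining constraints on a vector in the range of $\Pi$ are $G_Ux_U=-G_{\bar S}x_{\bar S}$ and, if $\omega=1$, $\one^\top x_U=-\one^\top x_{\bar S}$. They are solvable, so $\Pi_{SS}$ is invertible. Their least-norm solution is
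\[
x_u=-\sum_{j\in\bar S}\rho_{uj}x_j,\qquad
\rho_{uj}=\frac{\langle g_u,g_j\rangle}{\beta}+\frac{\omega}{|U|}.
\]
For $x\sim N(0,\Pi)$, this least-norm solution is the conditional mean of $x_u$ given $x_S$. That mean also equals $\Pi_{uS}\Pi_{SS}^{-1}x_S$. Therefore
\[
\|\Pi_{uS}\Pi_{SS}^{-1}\|_1\le\sum_{j\in\bar S}|\rho_{uj}|+2N|\rho_{ui}| .
\]
For each $r'\ne r$, only $O(R^2)$ players involve both $r$ and $r'$. The vector $g_u$ vanishes at $r$ and has $\ell_1$ norm $2$. Hence $\sum_{j\in\bar S}|\langle g_u,g_j\rangle|=O(R^2)$. Since $N=\Theta(R^3)$, $|\bar S|=4N$ and $|U|=\Theta(RN)$, the first term is $O(1/R)$.

Write $i=(r,J)$. Then $\langle g_u,g_i\rangle=-\frac13\sum_{r'\in J}(g_u)_{r'}$. The positive and negative entries of $g_u$ sum to $1$ and $-1$, so $|\langle g_u,g_i\rangle|\le1/3$. The second term is thus at most $2N/(3\beta)+O(1/R)=1/2+O(1/R)$. This proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:staudt}}

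For small $\epsilon_1$, the forms $\hat X,\hat Y,\hat Z$ are a basis. The coordinates of each $\hat\pi$ in this basis are within $O(\epsilon_1)$ of those of $\pi$ in the basis $X,Y,Z$. Rescaling a form does not affect dependence. By the triples \eqref{id:1}, we may therefore assume that
\[
\hat p_a=\hat Z+\theta'_a\hat X,\qquad
\hat q_a=\hat Z+\hat\theta_a\hat Y,\qquad
\hat w_a=\hat X-\theta''_a\hat Y .
\]
After rescaling $\hat X$, $\hat Y$ and the $\hat w_a$ by factors $1+O(\epsilon_1)$, we may also assume that $\theta'_\star=\hat\theta_\star=1$. Each $\hat\theta_a$ is within $O(\epsilon_1)\le1/4$ of $\theta_a$.

For a product equation,
\[
\hat q_c-\hat p_a+\theta'_a\hat w_b=(\hat\theta_c-\theta'_a\theta''_b)\,\hat Y,
\]
and $\hat p_a,\hat w_b,\hat Y$ are independent. So the dependence of the triple \eqref{id:3} gives $\hat\theta_c=\theta'_a\theta''_b$. The trivial equations give first $\theta''_\star=1$, and then $\theta'_a=\theta''_a=\hat\theta_a$ for all $a$. Thus $\hat\theta$ satisfies all product equations.

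Scale $\hat v_a$ so that its $\hat Z$-coordinate is $1$. The two triples \eqref{id:2} force $\hat v_a=\hat Z+\hat X+\hat\theta_a\hat Y$. For a sum equation,
\[
\hat q_c-\hat v_a+\hat w_b=(\hat\theta_c-\hat\theta_a-\hat\theta_b)\,\hat Y,
\]
and $\hat v_a,\hat w_b,\hat Y$ are independent. So \eqref{id:4} gives $\hat\theta_c=\hat\theta_a+\hat\theta_b$.

Finally, $\hat q_a,\hat Z,\hat X$ are dependent only if $\hat\theta_a=0$. Each $\hat\theta_a$ is obtained by a constant number of rational operations. \qed

\subsection{Proof of Lemma \ref{lem:adm}}

The block sizes, the in-degree bound $d$ and the constant $c_0$ do not depend on $\eta$. Neither do the implied constants in this proof. We choose $\eta$ small, and then require $\kappa\le\eta$ and $\sigma^2\le\eta$.

\paragraph{Budget.}
By \eqref{eq:Phi}, $\Phi$ differs from $c_0\bigoplus_b\Pi_b$ by $O(\eta)$ in $\|\cdot\|_{\infty,\infty}$. So $\|\Phi\|_{\infty,\infty}\le1$, and $x^{*t}\in V(W)\cap B$.

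\paragraph{Zero utility.}
Let $x$ be any equilibrium. The targets of the source teams lie in $[-1,1]$. So do those of the point teams, provided that $15\eta\le1$. By \eqref{eq:team}, all these teams satisfy their equations.

By \eqref{eq:consistent}, the inputs of each checker sum to zero. Its differences $f_r-\bar x_{\cP_r}$ then also sum to zero. Suppose that they do not all vanish. By \eqref{eq:team}, some team $r$ has $f_r>\bar x_{\cP_r}=1$, and another team $r'$ plays $-1$ throughout. A fraction $1/(R_1-1)$ of $\cI_r$ lies in $\cP_{r'}$. Hence
\[
f_r\le1-\frac{2}{R_1-1}+5\eta<1,
\]
a contradiction. So $x\in V(W)$.

\paragraph{Incoherence and regularity.}
Let $\Sigma^0=c_0^2\bigoplus_b\Pi_b$, with $P_{K_\kappa}$ replaced by $P_{K_0}$. Since $\Sigma=\Phi\Xi\Phi^\top$, both $\Sigma$ and $H$ are within $O(\eta)$ of $\Sigma^0$ in $\|\cdot\|_{\max}$.

Each $S_i$ consists of the in-neighbors of $i$ in her own block and at most one player from each other block. For a point team, $\Pi_b=I-\frac13\one\one^\top$. Its $2\times2$ principal submatrices are positive definite, and it satisfies conclusion (i) of Lemma~\ref{lem:loop}. By that lemma, $\Sigma^0_{S_iS_i}$ is block diagonal, with smallest eigenvalue at least a positive absolute constant.

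For $u\in S_i^c$, consider $\|\Sigma^0_{uS_i}(\Sigma^0_{S_iS_i})^{-1}\|_1$. It is at most $2/3$ if $u$ is in the block of $i$. It is at most $1/2$ if $u$ is in another block that meets $S_i$, and it is zero otherwise. Since $|S_i|\le d$, passing from $\Sigma^0$ to $\Sigma$ or $H$ changes these norms and eigenvalues by $O(\eta)$. For small $\eta$, Assumption~\ref{as:inc} holds with $\alpha=1/4$, and the eigenvalue bound of Assumption~\ref{as:reg} holds.

Every nonzero weight is $-1$, $1/3$ or $(1-\kappa)/3$, or has absolute value in $[3\eta,15\eta]$ or in $[N\eta,5N\eta]$, where $N=\binom{R_1-1}{3}$. With $\eta$ now fixed, Assumption~\ref{as:reg} holds for a small $\gamma\le c_0^2/2$.

\paragraph{Exploration.}
Let $W=W(\theta)$ and $V=V(W)$. The range of $\Phi$ lies in $V$. For $x\in V$, each $x_b$ is the sum of $\Pi_bx_b$ and the least-norm solution of its block. Induction over the layers gives $\Phi x=c_0x$. So $\|\Phi^\top x\|_2\ge c_0\|x\|_2$ on $V$, while $\Phi^\top$ vanishes on $V^\perp$. Therefore $\Sigma\succeq\frac12\Phi\Phi^\top\succeq\gamma P_V$. \qed

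\subsection{Proof of Lemma \ref{lem:rigid}}

Write $\epsilon=\epsilon_0<1/2$ and $\hat V=V(\hat W)$. Implied constants are absolute, with $\eta$ and $\gamma$ now fixed. Let $W$ be one of the covered games. If $x\in V(W)$ and $\|x\|_\infty=1/2$, then an equilibrium of $\hat W$ within $\epsilon$ of $x$ has norm less than $1$, so it lies in $\hat V$. By scaling,
\begin{equation}\label{eq:near}
\text{every $x\in V(W)$ has some $y\in\hat V$ with }\|x-y\|_\infty\le2\epsilon\|x\|_\infty .
\end{equation}

\paragraph{Step 1: the weights are close.}
Fix a player $i$, and put $S=S_i$. The row $\Delta=\hat W_{i\cdot}-W_{i\cdot}$ is supported on $S$ because $\hat W$ is proper. Take $\Sigma$ from any admissible instance of $W$, which exists by Lemma~\ref{lem:adm}. Let
\[
x=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\,\mathrm{sign}(\Delta_S).
\]
Then $x\in V(W)$, $\Delta x=\|\Delta\|_1$ and $\|x\|_\infty\le d/\gamma$. For $y$ as in \eqref{eq:near},
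\[
(1-O(\epsilon))\|\Delta\|_1\le\Delta y=\big((I-W)(y-x)\big)_i=O(\epsilon).
\]
Thus $\|\hat W-W\|_{\infty,\infty}=O(\epsilon)$. In particular, each $\hat\pi$ is within $\epsilon_1$ of $\pi$ when $\epsilon$ is small.

\paragraph{Step 2: the free players can be set exactly.}
Let $\mathcal F$ be the set of free players of all blocks. We claim that the restriction $\hat V\to\R^{\mathcal F}$ is onto. Let $a\in\R^{\mathcal F}$ with $\|a\|_\infty\le1$.

In $W(\theta)$, property \eqref{eq:consistent} lets us extend $a$, layer by layer, to a vector of $V(W)$ with norm $O(1)$. In the case of two games, write $a=a'+a''$, where $a''$ is the part of $a$ on source $1$. Then $a'$ extends to a vector of $V(W^{(1)})$ in which the leaky source $1$ plays zero. Likewise, $a''$ extends to a vector of $V(W^{(2)})$ in which the leaky source $2$ plays zero. Both extensions have norm $O(1)$.

In either case, \eqref{eq:near} gives $y\in\hat V$ with $\|y_{\mathcal F}-a\|_\infty=O(\epsilon)<1$. If some $\nu\neq0$ were orthogonal to the image of $\hat V$, this would fail for $a=\mathrm{sign}(\nu)$. The claim follows.

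\paragraph{Step 3: the checkers force dependence.}
For a point $\pi$, let $i(\pi)$ be the non-free player of its team. Consider a checker with triple $(\pi_1,\pi_2,\pi_3)$. Its form $\ell$ has coefficient $1$ on $i(\pi_1)$. Let $A$ be the submatrix of $I-W$ whose rows are the players of the checker, and whose columns are its non-free players together with $i(\pi_1)$.

The matrix $A$ is injective. Indeed, extend a null vector by zeros. It satisfies the equations of the checker, so \eqref{eq:sum} shows that its entry at $i(\pi_1)$ is zero. The remaining entries form a vector of $K$ that vanishes on the free players, so they are zero too. Only finitely many matrices $A$ occur, independently of the system and of $\theta$. By Step 1, the corresponding submatrix $\hat A$ of $I-\hat W$ is also injective when $\epsilon$ is small.

Suppose that $\hat\pi_1,\hat\pi_2,\hat\pi_3$ are independent. Choose $z\in\R^3$ with $\hat\pi_1(z)=1$ and $\hat\pi_2(z)=\hat\pi_3(z)=0$. By Step 2, some $y\in\hat V$ equals $z$ on the marked players of the three sources and vanishes on the rest of $\mathcal F$. The row of $\hat W$ for $i(\pi)$ involves only her two teammates and these three players. Hence $y_{i(\pi)}=3\eta\,\hat\pi(z)$ for every $\pi$.

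The rows of the checker involve only its own players, the three point teams, and possibly $F'_1\cup F'_2$. Among these, $y$ vanishes outside the columns of $\hat A$, and $y_{i(\pi_1)}=3\eta\ne0$. So $\hat A$ has a nonzero null vector, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We work on the event of Lemma~\ref{lem:weights}, and use its $\hat\Sigma$, $\zeta$, $W'$ and $\delta$. Write $V=V(W)$. Two observations are used repeatedly.
\begin{enumerate}
\item[(O1)] If $\|\hat W-W\|_{\infty,\infty}\le\epsilon$, then $\hat W$ is $\epsilon$-sound. This holds because $\clip$ is $1$-Lipschitz.
\item[(O2)] If every $x\in V\cap B$ is within $\epsilon/2$ of some $y\in V(\hat W)$ in $\|\cdot\|_\infty$, then $\hat W$ $\epsilon$-covers $W$. To see this, replace $y$ by $y/\max(1,\|y\|_\infty)$ and use Assumption~\ref{as:zero}.
\end{enumerate}
Let $U$ be the span of the right singular vectors of $I-W'$ with singular values at most $\sqrt\delta$, and let $P=P_U$. For $x\in V\cap B$ we have $\|(I-W')x\|_2\le\delta\sqrt n$. Hence
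\begin{equation}\label{eq:P}
\|x-Px\|_2\le\sqrt{n\delta}\quad(x\in V\cap B),\qquad\|(I-W')P\|_F\le\sqrt{n\delta}.
\end{equation}

\paragraph{Part (a).}
Let $\nu$ be a power of two between $\epsilon/(32\sqrt n)$ and $\epsilon/(16\sqrt n)$. Round $P$ to a dyadic matrix $P_0$ with $\|P_0-P\|_F\le\nu$. Enclose each nonzero entry of $W'$ in a closed interval with dyadic endpoints and length at most $\min(\gamma/4,\epsilon/(2d))$. All these numbers need only $O(\log(n/\epsilon))$ bits. Let $\mathcal K$ be the resulting box of matrices, with all other entries zero. Every matrix in $\mathcal K$ has the true graph, and is $\epsilon$-sound by (O1).

For $M\in\mathcal K$ and $\mu>0$, put $\Gamma=(I-M)^\top(I-M)$ and
\[
\varphi(M,\mu)=\min_{L\in\R^{n\times n}}\Big\{\|L-P_0\|_F^2+\frac1\mu\|(I-M)L\|_F^2\Big\}
=\mathrm{tr}\big(P_0^\top\Gamma(\Gamma+\mu I)^{-1}P_0\big).
\]
Define
\[
\mathcal M=\{\mu>0:\ \varphi(M,\mu)\le2\nu^2\text{ for some }M\in\mathcal K\}.
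\]
Taking $M=W'$ and $L=P$, we see from \eqref{eq:P} that $n\delta/\nu^2\in\mathcal M$.

We use the following case of quantifier elimination \cite[Theorem 14.16]{BPR}. Consider a formula with one free variable and one block of $k$ existentially quantified variables, whose polynomials have degree at most $D\ge2$ and integer coefficients of at most $\tau$ bits. It is equivalent to a quantifier-free formula whose polynomials have degree $D^{O(k)}$ and integer coefficients of $\tau D^{O(k)}$ bits.

Multiplying by $\det(\Gamma+\mu I)>0$ and clearing denominators describes $\mathcal M$ by such a formula, with $k\le dn$, $D\le2n$ and $\tau\le n^{O(1)}\log(1/\epsilon)$. If $\inf\mathcal M>0$, then this infimum is a root of one of the resulting nonzero polynomials. Cauchy's root bound then gives $\inf\mathcal M\ge\epsilon^{n^{O(n)}}$. For $T$ as in (a), the number $n\delta/\nu^2$ is smaller than this bound. Hence $\inf\mathcal M=0$.

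Let $\mu\to0$ in $\mathcal M$. By compactness, there are $\hat W\in\mathcal K$ and $L$ with $(I-\hat W)L=0$ and $\|L-P_0\|_F\le\sqrt2\,\nu$. The learner outputs any such $\hat W$. For $x\in V\cap B$, we have $Lx\in V(\hat W)$ and
\[
\|Lx-x\|_2\le3\nu\sqrt n+\sqrt{n\delta}\le\epsilon/2 .
\]
Now apply (O2).

\paragraph{Part (b).}
Here $\delta\le\epsilon^2/(4n)$. For $y\in U$,
\begin{equation}\label{eq:sound}
\|(I-W)y\|_\infty\le(\sqrt{n\delta}+\delta)\|y\|_\infty\le\epsilon\|y\|_\infty .
\end{equation}
In particular, no coordinate vector lies in $U$. So $Q=I-P$ has a positive diagonal. Output
\[
\hat W=I-\mathrm{diag}(Q)^{-1}Q ,
\]
for which $V(\hat W)=U$. At an equilibrium $y$ of $\hat W$, the best-response condition gives $y_i(Qy)_i\le0$ for all $i$. Thus $y^\top Qy\le0$, and $y\in U$. So $\NE(\hat W)=U\cap B$. Soundness follows from \eqref{eq:sound}, and covering follows from \eqref{eq:P} and (O2).

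\paragraph{Part (c).}
We have $\|\hat\Sigma-\Sigma\|_{2,2}\le n\zeta$. Output any $\hat W$ with the graph of $W'$ such that
\[
\|\hat W-W'\|_{\infty,\infty}\le\delta,\qquad
\|\hat\Sigma\hat Q\|_{2,2}\le n\zeta,\qquad\text{where }\hat Q=I-P_{V(\hat W)} .
\]
The true game qualifies, because $\Sigma$ vanishes on $V^\perp$. The output is $\epsilon$-sound by (O1). It also satisfies $\|\Sigma\hat Q\|_{2,2}\le2n\zeta$. Since the instance is exploring, $\|P_V\hat Q\|_{2,2}\le2n\zeta/\gamma$. For $x\in V\cap B$ this gives $\|\hat Qx\|_2\le2n^{3/2}\zeta/\gamma\le\epsilon/2$. Apply (O2). \qed

\subsection{Proof of Theorem \ref{thm:hard}}

We reduce from monotone one-in-three satisfiability, which is NP-complete \cite{Sch}. The input is a list of triples of Boolean variables. The question is whether some assignment makes exactly one variable true in every triple.

Let $L$ be the input length, which we may assume to be large, and let $m=\lceil\log_2L\rceil$. Start with the squaring system on $\theta_0,\dots,\theta_m$, and put $\kappa=2^{-2^m}\le2^{-L}$. For each Boolean variable $a$, add new variables $\theta_a,\theta_{a'}$. For each triple $\{a,b,c\}$, add a new variable $\theta_e$. Impose
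\[
\theta_a\theta_a=\theta_{a'},\quad\theta_a\theta_m=\theta_{a'}
\qquad\text{and}\qquad
\theta_a+\theta_b=\theta_e,\quad\theta_e+\theta_c=\theta_m .
\]
In a real solution $\hat\theta$ with $\hat\theta_0\ne0$, we have $\hat\theta_m\ne0$, and $\hat\theta_a\in\{0,\hat\theta_m\}$ for each Boolean variable $a$. Declaring $a$ true when $\hat\theta_a\neq0$ then gives a satisfying assignment. Conversely, a satisfying assignment gives a solution $\theta$ with $\theta_0=1/2$ in which all new variables lie in $\{0,\kappa^2,\kappa\}$. The game $W(\theta)$ has $n=O(L)$ players and rational weights of $O(L)$ bits. Its graph can be built without knowing the assignment.

Let $\theta'$ agree with $\theta$ on $\theta_\star,\theta_0,\dots,\theta_m$ and vanish on the new variables. It too is known without the assignment. Formula \eqref{eq:Phi} defines a rational matrix $\Phi(\theta')$, although $\theta'$ is not a solution. The formula is Lipschitz in $\theta$, so $\|\Phi(\theta)-\Phi(\theta')\|_{\infty,\infty}=O(\kappa)$.

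The algorithm takes $T=\lceil\max(p(n),Cn^2\log n)\rceil$ and draws uniform sign vectors $\xi^1,\dots,\xi^T$. It gives the learner the graph and the observations $\Phi(\theta')\xi^t+e^t$. The polynomially many bits that the learner reads can be sampled in polynomial time with negligible error. The algorithm stops the learner at its time bound and decodes the output as in Lemmas~\ref{lem:rigid} and~\ref{lem:staudt}. It accepts only if this yields a satisfying assignment, so it never accepts an unsatisfiable input.

Suppose that the input is satisfiable. By Hoeffding's inequality, $\|\Xi-I\|_{\max}\le\min(\eta,1/(2n))$ with probability at least $0.99$. In that case $\Xi\succeq I/2$, and by Lemma~\ref{lem:adm} the points $\Phi(\theta)\xi^t$ form an admissible exploring instance of $W(\theta)$. The simulated data are within total variation distance $O(\kappa\sqrt{nT}/\sigma)=o(1)$ of the data of this instance. So with probability more than $1/2$, the learner returns a proper game that $\epsilon_0$-covers $W(\theta)$. The two lemmas then produce a solution with $\hat\theta_0\ge1/4$, and the algorithm accepts. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

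\section{Proofs of Auxiliary Lemmas}

\subsection{Estimation of the graph and the weights}

The following estimator is a version of the matrix uncertainty selector of Rosenbaum and Tsybakov \cite{RT}. The argument is standard, and we include it for completeness.

\begin{lemma}[Weights from logarithmically many samples]\label{lem:weights}
Let $\sigma^2\le\alpha\gamma/(2\sqrt d)$ and $\hat\Sigma=\frac1T\sum_tx^t(x^t)^\top-\sigma^2I$. There are $\zeta,\delta=O(\sqrt{\log n/T})$ such that the following holds with probability at least $0.9$ on every admissible instance with $T\ge C\log n$. First, $\|\hat\Sigma-\Sigma\|_{\max}\le\zeta$. Second, $n$ linear programs yield a game $W'$ with the true graph and $\|W'-W\|_{\infty,\infty}\le\delta<\gamma/2$. The constants depend only on $d,\alpha,\gamma$.
\end{lemma}

\begin{proof}
Each entry of $\hat\Sigma-\Sigma$ is an average of independent centered variables with bounded subexponential norm. Bernstein's inequality and a union bound give the first claim.

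Let $\Lambda=1+d/\gamma$. For each $i$, let $w$ minimize $\|w\|_1$ subject to $w_i=0$ and $\|\hat\Sigma(e_i-w)\|_\infty\le\Lambda\zeta$. The true row $w^*$ is feasible, because $\Sigma(e_i-w^*)=0$ and $\|e_i-w^*\|_1\le\Lambda$. So $\|w\|_1\le\|w^*\|_1$. With $S=S_i$, the error $h=w-w^*$ therefore satisfies
\[
\|h_{S^c}\|_1\le\|h_S\|_1,\qquad\|\Sigma h\|_\infty\le2\Lambda\zeta .
\]
Since $\Sigma_{S^cS}\Sigma_{SS}^{-1}=H_{S^cS}H_{SS}^{-1}(I+\sigma^2\Sigma_{SS}^{-1})$, we have
\[
\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_{\infty,\infty}\le(1-\alpha)\big(1+\sigma^2\sqrt d/\gamma\big)\le1-\alpha/2 .
\]
Now $h_S=\Sigma_{SS}^{-1}(\Sigma h)_S-\Sigma_{SS}^{-1}\Sigma_{SS^c}h_{S^c}$, so
\[
\|h_S\|_1\le2d\Lambda\zeta/\gamma+(1-\alpha/2)\|h_S\|_1 .
\]
Hence $\|h\|_1\le\delta:=8d\Lambda\zeta/(\alpha\gamma)$, which is less than $\gamma/2$ for large $C$. Setting to zero the entries of $w$ with absolute value below $\gamma/2$ gives the support $S_i$ and does not increase the error.
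\end{proof}

\begin{thebibliography}{99}
\bibitem{BPBC} A. Barbara, R. Poiani, M. Bernasconi and A. Celli. Optimal rates for feasible payoff set estimation in games. ICML, 2026. arXiv:2602.04397.
\bibitem{BH} A. Barik and J. Honorio. Provable computational and statistical guarantees for efficient learning of continuous-action graphical games. arXiv:1911.04225, 2019.
\bibitem{BH2} A. Barik and J. Honorio. Provable sample complexity guarantees for learning of continuous-action graphical games with nonparametric utilities. arXiv:2004.01022, 2020.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, second edition. Springer, 2006.
\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
\bibitem{EY} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing} 39, 2010.
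\bibitem{GH17} A. Ghoshal and J. Honorio. Learning graphical games from behavioral data: sufficient and necessary conditions. AISTATS, 2017. arXiv:1703.01218.
\bibitem{GH18} A. Ghoshal and J. Honorio. Learning sparse polymatrix games in polynomial time and sample complexity. AISTATS, 2018. arXiv:1706.05648.
\bibitem{GPS} J. E. Goodman, R. Pollack and B. Sturmfels. Coordinate representation of order types requires exponential storage. STOC, 1989.
\bibitem{Hon} J. Honorio. On the sample complexity of learning graphical games. arXiv:1601.07243, 2016.
\bibitem{KLS} M. Kearns, M. Littman and S. Singh. Graphical models for game theory. UAI, 2001.
\bibitem{Mnev} N. E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \emph{Lecture Notes in Mathematics} 1346, Springer, 1988.
\bibitem{Pee} R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} 16, 1996.
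\bibitem{PV} L. Pitt and L. G. Valiant. Computational limitations on learning from examples. \emph{Journal of the ACM} 35, 1988.
\bibitem{RT} M. Rosenbaum and A. B. Tsybakov. Improved matrix uncertainty selector. \emph{IMS Collections} 9, 2013.
\bibitem{Sch} T. J. Schaefer. The complexity of satisfiability problems. STOC, 1978.
\end{thebibliography}

\end{document}
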